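# A SHORT PROOF OF THE COVERAGE ESTIMATION THEOREM FOR TUNABLE SPLIT CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tunable split conformal prediction (TsCP) selects a miscoverage level for each input so that the prediction set fits a size budget. Its coverage is therefore unknown in advance and is estimated by leave-one-out (LOO). Anonymous (2026) proved that this estimate has error $\mathcal O_P(n^{-1/2})$ and variance $\mathcal O(n^{-1})$, using rank stability, moments of uniform spacings, a leave-two-out construction, and two concentration inequalities. We give a short, self-contained proof that needs none of these. Each miscoverage indicator lies between two indicators of the form $\mathbf 1\{W_k\le\pm r\}$, where the $W_k$ are i.i.d. and the random radius $r$ is the same for all $k$. Averaging places the estimator between two values of one empirical distribution function, and both rates follow at once. The proof uses the original assumptions, gives explicit constants for every $n$, and shows that the original density-ratio assumption can be weakened to a condition at a single point.

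## 1 INTRODUCTION

Conformal Prediction (CP) turns a fitted model into a set-valued predictor with a prescribed coverage probability (Vovk et al., 2005). Its split variant (sCP) does so by thresholding a score at a quantile of held-out scores (Papadopoulos et al., 2002). When a user prescribes the size of the set instead, coverage becomes a quantity to be estimated. Gauthier et al. (2025) introduced a LOO estimator for this purpose in the e-value framework, which was extended by Liu et al. (2026) and Meghrazi & Li (2026).

Anonymous (2026) brought this approach to sCP. Their method, TsCP, selects a level on one half of the calibration data and computes the threshold on the other half. Their main result is that the LOO coverage estimate converges at rate $n^{-1/2}$ (their Theorem 5.2), with variance of order $n^{-1}$ (their Theorem 5.3). They also give an exact expression for the coverage (their Theorem 4.2) and an asymptotic size guarantee (their Theorem 4.4). The proof of the LOO result occupies more than a hundred numbered displays, and we know of no other.

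Our argument draws on several earlier ideas. Gauthier et al. (2025) and Meghrazi & Li (2026) compare LOO levels with i.i.d. population surrogates, although their e-value results do not cover the TsCP indicators. Bian & Barber (2022) compare conformal p-values uniformly with their population versions, and Sarkar & Kuchibhotla (2023) use uniform bands to permit data-dependent levels. Gazin et al. (2024) apply such bounds to both a calibration sample and a separate test sample. Their equation (18) also expresses the level for a fixed interval radius as an empirical tail mass. We combine these ideas to handle input-dependent levels that are selected and evaluated on the same sample.

**Contribution.** We prove the LOO theorem at full strength from a counting identity and a second-moment bound, both proved here. The other two theorems of Anonymous (2026) are also recovered, so no result of that paper is assumed.

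1. In Section 3, we explain which parts of the existing proof become unnecessary.
2. In Section 4, we bound the mean squared error of the LOO estimators. We also show that the density-ratio assumption can be localized, but not simply deleted.
3. In Section 5, we obtain size control, with a rate, from the same two lemmas.

Section 2 fixes the notation, and Appendix A contains all proofs.

## 2 PRELIMINARIES

As in Anonymous (2026), we condition on the training data, so the model $\hat f$ is fixed, and we take all maps to be measurable. Let $\mu$ be the law of the real-valued score $s(\hat f(X),Y)$, let $F$ be its distribution function, and let $\mu_x$ be its conditional law given $X=x$. We write $\|Z\|_2=(\mathbb E Z^2)^{1/2}$.

**Split Conformal Prediction (sCP).** Given $m-1$ scores, append $+\infty$ and let $\nu$ be the empirical measure of the resulting $m$ entries. We call $\nu$ the *augmented measure* of the scores. For $\alpha\in(0,1)$, the conformal quantile $q_\nu(\alpha)$ is the $\lceil m(1-\alpha)\rceil$-th smallest entry.

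**Tunable-sCP (TsCP).** The data consist of a test pair $(X_0,Y_0)$, an approximation set $\mathcal C_a=\{(X_k,Y_k)\}_{k=1}^n$, and a calibration set $\mathcal C_c$ with scores $s_1^c,\dots,s_n^c$. Put $s_k=s(\hat f(X_k),Y_k)$ for $0\le k\le n$. We use the following augmented measures:

- $\nu_0$, built from $s_1,\dots,s_n$;
- $\nu_k$ for $1\le k\le n$, built from the same scores with $s_k$ omitted;
- $\nu_c$, built from $s_1^c,\dots,s_n^c$.

Their conformal quantiles are denoted by $q_0$, $q_k$ and $q_c$.

Let $|\cdot|$ be a notion of size that is monotone under inclusion, so that
$$N_x(t)=\big|\{y:s(\hat f(x),y)\le t\}\big|$$
is nondecreasing in $t\in(-\infty,\infty]$. Fix a budget function $\mathcal S\ge\zeta>0$, a slack $\delta\in(0,\zeta]$, and a truncation parameter $\varepsilon\in(0,1/2)$. For $0\le k\le n$, define the level and the miscoverage indicator
$$A_k=\inf\big\{\alpha\in[\varepsilon,1-\varepsilon]:N_{X_k}(q_k(\alpha))\le\mathcal S(X_k)-\delta\big\},\qquad I_k=\mathbf 1\{s_k>q_c(A_k)\},\tag{1}$$
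with $A_k=1-\varepsilon$ when the set is empty. The level $A_0$ is written $\alpha_\delta(X_0)$ in the original paper. TsCP outputs
$$C_\delta(X_0)=\{y:s(\hat f(X_0),y)\le q_c(A_0)\},$$
so $I_0=\mathbf 1\{Y_0\notin C_\delta(X_0)\}$.

**Leave-One-Out (LOO) Estimation.** With $\mathrm{BinTail}_n(j,p)=\mathbb P(\mathrm{Bin}(n,p)\ge j)$, the coverage correction is
$$\Delta_{\delta,n}=\mathbb E\big[\mathrm{BinTail}_n\big(\lceil(n+1)(1-A_0)\rceil,F(s_0)\big)-A_0\ \big|\ \mathcal C_a\big].$$
The targets $\mathbb E A_0$ and $\mathbb E\Delta_{\delta,n}$ are estimated by
$$\hat\alpha_\delta=\frac1n\sum_{k=1}^nA_k,\qquad\hat\Delta_{\delta,n}=\frac1n\sum_{k=1}^n(I_k-A_k).$$

## 3 TWO APPROACHES TO THE LOO ESTIMATOR

The difficulty is that $I_1,\dots,I_n$ are dependent, and each is a discontinuous function of all $2n$ observations.

**Why the stability proof is long.** Anonymous (2026) track the effect of deleting or replacing one observation. Rank stability and McDiarmid's inequality handle $\hat\alpha_\delta$. For $\hat\Delta_{\delta,n}$, the Efron–Stein inequality calls for the second moment of the number of indicators that flip. This in turn needs the probability that two indicators flip together, which is bounded using leave-two-out levels and Dirichlet moments of spacings. The calculation is done once for each half of the data, and a separate coupling controls the bias.

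**Why a uniform comparison is short.** Every augmented measure in (1) is within $1/n$ of one of just two empirical measures. Hence a single random radius bounds the error of replacing all of them by $\mu$. After this replacement, the $k$-th term involves only $(X_k,Y_k)$ and that radius. The comparison holds for each realization of the data, so the dependence between terms never has to be examined. It also applies to the test index $k=0$, which takes care of the bias.

## 4 COVERAGE ESTIMATION VIA UNIFORM COMPARISON

### 4.1 Methodology

Call $B\subseteq(-\infty,\infty]$ an *upper set* if $t\in B$ and $t'>t$ imply $t'\in B$. Examples are $[t,\infty]$ and the set of thresholds that are too large for the budget at $x$,
$$B_x=\{t:N_x(t)>\mathcal S(x)-\delta\}.$$
The first lemma is the usual duality between conformal quantiles and p-values.

**Lemma 4.1 (Counting identity).** *For every augmented measure $\nu$, upper set $B$ and $\alpha\in(0,1)$,*
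$$q_\nu(\alpha)\notin B\iff\nu(B)\le\alpha.$$

The second lemma is a classical bound on the Kolmogorov distance $d(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$, where $B$ ranges over upper sets.

**Lemma 4.2 (Second moment).** *If $\hat\lambda$ is the empirical measure of $n$ independent draws from a law $\lambda$ on $\mathbb R$, then $\|d(\hat\lambda,\lambda)\|_2\le3/\sqrt n$.*

Both lemmas are proved in Appendix A.1. Let $\Pi(u)=\min\{1-\varepsilon,\max\{\varepsilon,u\}\}$. We compare $A_k$ and $I_k$ with the *population level* and the *population margin*
$$a(x)=\Pi(\mu(B_x)),\qquad W_k=1-F(s_k)-a(X_k).\tag{2}$$
Note that $W_k$ is a fixed function of $(X_k,Y_k)$. We denote the distribution function of $W_0$ by $H$.

### 4.2 Theoretical Analysis

The following are Assumptions 4.1 and 5.1 of Anonymous (2026).

**Assumption 4.3.** *The observations are i.i.d., and their scores are almost surely distinct. In particular, $F$ is continuous.*

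**Assumption 4.4.** *For some $K<\infty$ and almost every $x$, the law $\mu_x$ has a density bounded by $K$ with respect to $\mu$.*

**Theorem 4.5 (Coverage and its estimation).** *Under Assumption 4.3, for every $n\ge1$,*
$$\mathbb P(Y_0\in C_\delta(X_0))=1-\mathbb E[A_0+\Delta_{\delta,n}],\tag{3}$$
$$\|\hat\alpha_\delta-\mathbb EA_0\|_2\le\frac9{\sqrt n}.\tag{4}$$
*If Assumption 4.4 also holds, then*
$$\big\|\hat\alpha_\delta+\hat\Delta_{\delta,n}-\mathbb E[A_0+\Delta_{\delta,n}]\big\|_2\le\frac{3+16K}{\sqrt n},\qquad\big\|\hat\Delta_{\delta,n}-\mathbb E\Delta_{\delta,n}\big\|_2\le\frac{12+16K}{\sqrt n}.\tag{5}$$
*Consequently, each of $\hat\alpha_\delta$, $\hat\Delta_{\delta,n}$ and $\hat\alpha_\delta+\hat\Delta_{\delta,n}$ has estimation error $\mathcal O_P(n^{-1/2})$ and variance $\mathcal O(n^{-1})$.*

The proof is in Appendix A.2. Equation (3) is Theorem 4.2 of Anonymous (2026), and the final sentence contains every assertion of their Theorems 5.2 and 5.3.

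**Discussion of Assumption 4.4.** The proof uses this assumption only to obtain
$$|H(t)-H(0)|\le K|t|\qquad\text{for all }t\in\mathbb R.\tag{6}$$
This is a margin condition of the kind used in classification (Mammen & Tsybakov, 1999). It is local: if it holds for $|t|\le t_0$, then it holds for all $t$ with constant $\max\{K,1/t_0\}$. It also involves only an average over $X$. Anonymous (2026, Appendix C.3) leave such a relaxation for future work.

Condition (6) is strictly weaker than Assumption 4.4. For example, take real responses, the absolute residual score, Lebesgue size and a constant budget. Then $a(x)$ is constant and $W_0$ is a shifted uniform variable, so (5) holds with $K=1$ whatever the laws $\mu_x$ are.

Some condition beyond Assumption 4.3 is needed, as the next result shows.

**Proposition 4.6 (Failure without a margin).** *There is a regression problem satisfying Assumption 4.3 in which, for every $n$ and $\varepsilon$,*
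$$\sqrt{\mathrm{Var}(\hat\alpha_\delta+\hat\Delta_{\delta,n})}\ge\frac1{\sqrt{12}}-2\varepsilon-\frac1n.$$

In particular, the variance does not tend to zero when $\varepsilon\le0.1$. The example is given in Appendix A.3.

## 5 SIZE CONTROL

The same two lemmas give Theorem 4.4 of Anonymous (2026) under its original hypotheses. As in their proof, we show that the two empirical quantiles are close. Using Lemma 4.2 in place of the Glivenko–Cantelli theorem adds a rate.

**Theorem 5.1 (Soft size control).** *Suppose that Assumption 4.3 holds, together with the following conditions.*

1. *For some $L,\eta_0>0$, we have $N_x(t+\eta)-N_x(t)\le L$ for all $x$, all $t\in\mathbb R$ and all $0<\eta<\eta_0$.*
2. *The quantile function $Q=F^{-1}$ is continuous on $(\varepsilon/2,1-\varepsilon/2)$.*
3. *For all large $n$, the set defining $A_0$ in (1) is almost surely nonempty.*

*Then $\mathbb P(|C_\delta(X_0)|>\mathcal S(X_0))=\mathcal O(n^{-1})$ whenever $L\le\delta\le\zeta$.*

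The proof is in Appendix A.4.

## 6 CONCLUSION

The LOO miscoverage estimate of TsCP lies between two nearby values of the empirical distribution function of i.i.d. margins. This gives its convergence rate and its variance together, and identifies the one regularity property that the argument needs. A limitation is that we bound the bias only by $\mathcal O(n^{-1/2})$. This suffices for all the stated theorems, but the original proof obtains the sharper order $\mathcal O(n^{-1})$ as an intermediate estimate. We have not optimized the constants.

## A THEORETICAL PROOFS

### A.1 Proof of the Preliminary Facts - Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* The $j$-th smallest of the $m$ entries lies outside the upper set $B$ exactly when at least $j$ entries do. The number of entries outside $B$ is the integer $m(1-\nu(B))$. It is at least $\lceil m(1-\alpha)\rceil$ exactly when $\nu(B)\le\alpha$. □

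The next proof is the standard martingale argument for empirical processes (see Shorack & Wellner, 1986). It uses Doob's inequality: a right-continuous, square-integrable martingale on $[0,T]$ satisfies $\mathbb E\sup_{u\le T}M_u^2\le4\,\mathbb EM_T^2$ (Doob, 1953).

*Proof of Lemma 4.2.* By taking complements and one-sided limits, $d(\hat\lambda,\lambda)$ is the supremum distance between the two distribution functions. Realize the draws as $\lambda$-quantiles of independent uniform variables $U_1,\dots,U_n$, with empirical distribution function $G$. Then $d(\hat\lambda,\lambda)\le\sup_{u\in[0,1]}|G(u)-u|$.

Given $(G(w))_{w\le u}$, each of the $n(1-G(u))$ points above $u$ exceeds $v\ge u$ with probability $(1-v)/(1-u)$. Hence
$$M_u=1-\frac{1-G(u)}{1-u}=\frac{G(u)-u}{1-u},\qquad0\le u\le\tfrac12,$$
is a right-continuous martingale, and $\mathbb EM_{1/2}^2=1/n$. Since $|G(u)-u|\le|M_u|$, Doob's inequality gives $\mathbb E\sup_{u\le1/2}(G(u)-u)^2\le4/n$. The reflection $U_i\mapsto1-U_i$ gives the same bound on $[1/2,1]$. Thus $\mathbb E\,d(\hat\lambda,\lambda)^2\le8/n$. □

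### A.2 Proof of Coverage and its Estimation - Theorem 4.5

*Proof.* **Step 1: The target.** This step is the same as in Anonymous (2026). We have $I_0=1$ exactly when at least $\lceil(n+1)(1-A_0)\rceil$ of the scores $s_j^c$ lie below $s_0$. Given $\mathcal C_a$ and $(X_0,Y_0)$, that count is $\mathrm{Bin}(n,F(s_0))$. Therefore $\mathbb EI_0=\mathbb E[A_0+\Delta_{\delta,n}]$, which is (3).

**Step 2: One comparison for all $k$.** By Lemma 4.1 with $B=B_{X_k}$, the set in (1) is $\{\alpha\in[\varepsilon,1-\varepsilon]:\alpha\ge\nu_k(B_{X_k})\}$. Applying the lemma also with $B=[s_k,\infty]$, we obtain, for $0\le k\le n$,
$$A_k=\Pi(\nu_k(B_{X_k})),\qquad I_k=\mathbf 1\big\{\nu_c([s_k,\infty])-A_k\le0\big\}.\tag{7}$$
The first formula includes the case in which the set is empty.

Let $\hat\mu_a$ and $\hat\mu_c$ be the ordinary empirical measures of the scores in $\mathcal C_a$ and $\mathcal C_c$, and put
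$$r_a=d(\hat\mu_a,\mu)+\tfrac1n,\qquad r_c=d(\hat\mu_c,\mu)+\tfrac1n,\qquad r=r_a+r_c.$$
Lemma 4.2 gives $\|r_a\|_2\le4/\sqrt n$ and $\|r\|_2\le8/\sqrt n$.

Each $\nu_k$ arises from $\hat\mu_a$ by moving mass at most $1/n$ to $+\infty$, so $d(\nu_k,\mu)\le r_a$. Likewise $d(\nu_c,\mu)\le r_c$. Since $\Pi$ is 1-Lipschitz and $\mu([t,\infty])=1-F(t)$, comparing (7) with (2) gives, for $0\le k\le n$,
$$|A_k-a(X_k)|\le r_a,\qquad\mathbf 1\{W_k\le-r\}\le I_k\le\mathbf 1\{W_k\le r\}.\tag{8}$$

**Step 3: Averaging the levels.** By the first part of (8),
$$|\hat\alpha_\delta-\mathbb EA_0|\le r_a+\Big|\frac1n\sum_{k=1}^na(X_k)-\mathbb Ea(X_0)\Big|+\mathbb Er_a.$$
The variables $a(X_k)$ are i.i.d. in $[0,1]$, so the middle term has $L^2$ norm at most $1/\sqrt n$. This proves (4).

**Step 4: Averaging the indicators.** The map $t\mapsto1-F(t)$ sends $\mu$ to the uniform law on $[0,1]$. By Assumption 4.4, the conditional density of $1-F(s_0)$ given $X_0$ is therefore at most $K$. Shifting by $a(X_0)$ and averaging over $X_0$ preserve this bound. Hence $H$ is $K$-Lipschitz, and (6) holds.

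Let $\hat H$ be the empirical distribution function of the i.i.d. variables $W_1,\dots,W_n$, and let $D=\sup_t|\hat H(t)-H(t)|$. Lemma 4.2 gives $\|D\|_2\le3/\sqrt n$. Average the second part of (8) over $1\le k\le n$. For $k=0$, take expectations instead, noting that $W_0$ is independent of $r$. This yields
$$\hat H(-r)\le\frac1n\sum_{k=1}^nI_k\le\hat H(r),\qquad\mathbb EH(-r)\le\mathbb EI_0\le\mathbb EH(r).$$
By (6), $|\hat H(t)-H(0)|\le D+K|t|$ for all $t$ simultaneously, and so also at the random points $t=\pm r$. Similarly, $|\mathbb EI_0-H(0)|\le K\,\mathbb Er$. Therefore
$$\Big\|\frac1n\sum_{k=1}^nI_k-\mathbb EI_0\Big\|_2\le\|D\|_2+2K\|r\|_2\le\frac{3+16K}{\sqrt n}.$$
Since $\frac1n\sum_{k=1}^nI_k=\hat\alpha_\delta+\hat\Delta_{\delta,n}$, Step 1 identifies this as the first bound in (5). The second follows from (4) and the triangle inequality.

Finally, Markov's inequality turns each $L^2$ bound into an $\mathcal O_P(n^{-1/2})$ bound, and the variance of an estimator is at most its mean squared error. □

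### A.3 Proof of Failure without a Margin - Proposition 4.6

We use the classical law of Galton's statistic (Hodges, 1955; see also Chung & Feller, 1949). For two independent i.i.d. samples of size $n$ from one continuous law, with order statistics $s_{(j)}$ and $s^c_{(j)}$, the count $\Gamma=\#\{j:s_{(j)}>s^c_{(j)}\}$ is uniform on $\{0,\dots,n\}$.

*Proof.* Let $X$ be uniform on $[1,2]$, and let $Y=X$ with label space $\mathbb R$. Take $\hat f=0$, the absolute residual score, Lebesgue size, $\mathcal S(x)=2x+1$ and $\delta=1$. Then $s_k=X_k$ and $B_x=(x,\infty]$.

If $s_k=s_{(j)}$, then $\nu_k(B_{X_k})=(n-j+1)/n$. This value lies outside $[\varepsilon,1-\varepsilon]$ for at most $2n\varepsilon+1$ ranks $j$, one of which is $j=1$. For every other rank, (7) gives
$$\lceil(n+1)(1-A_k)\rceil=\lceil(n+1)(j-1)/n\rceil=j,$$
so $I_k=\mathbf 1\{s_{(j)}>s^c_{(j)}\}$. It follows that
$$|\hat\alpha_\delta+\hat\Delta_{\delta,n}-\Gamma/n|\le2\varepsilon+1/n.$$
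Since $\mathrm{Var}(\Gamma/n)=(n+2)/(12n)\ge1/12$, the triangle inequality for standard deviations completes the proof. □

### A.4 Proof of Soft Size Control - Theorem 5.1

*Proof.* The function $Q$ is uniformly continuous on $[3\varepsilon/4,1-3\varepsilon/4]$. Choose $\rho\in(0,\varepsilon/4]$ such that $Q(u+\rho)-Q(u-\rho)<\eta_0$ for all $u\in[\varepsilon,1-\varepsilon]$.

Work on the event $\{r\le\rho\}$, with $r$ as in Appendix A.2. Fix $\nu\in\{\nu_0,\nu_c\}$, so that $d(\nu,\mu)\le\rho$, and put $u=1-A_0$ and $q=q_\nu(A_0)$. We apply Lemma 4.1 twice.

- We have $\nu\big((Q(u+\rho),\infty]\big)\le1-(u+\rho)+\rho=A_0$, so $q\le Q(u+\rho)$.
- We have $q\notin(q,\infty]$, so $\nu\big((q,\infty]\big)\le A_0$. Thus $F(q)\ge u-\rho$, which gives $q\ge Q(u-\rho)$.

Hence $|q_c(A_0)-q_0(A_0)|<\eta_0$. For large $n$, the set defining $A_0$ is almost surely nonempty. It is closed by Step 2 of Appendix A.2, so it contains $A_0$. By monotonicity of $N_{X_0}$ and the first hypothesis,
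$$|C_\delta(X_0)|=N_{X_0}(q_c(A_0))\le N_{X_0}(q_0(A_0))+L\le\mathcal S(X_0)-\delta+L\le\mathcal S(X_0).$$
The budget is therefore exceeded with probability at most $\mathbb P(r>\rho)\le64/(n\rho^2)$. □
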